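# Maximal Order of Finite Volume Fluxes with Unlimited Temporal Stencil

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural finite volume solvers improve markedly when the numerical flux reads $b$ time levels of $a$ neighboring cells. We ask how much order of accuracy this memory can buy if the scheme has to remain stable. For linear transport at Courant number $\nu\in(0,1)$, the best order without memory is $a$. We prove that with unlimited memory the best order is still finite, and that it depends on the arithmetic of $\nu$. It equals $2\lceil 1/\nu\rceil-2$ when $a=2$, and $a/\nu-2$ when $1/\nu$ is an integer. In general it lies between two absolute constant multiples of $a\min(a,k)/\nu$, where $k$ is the numerator of $\nu$, and $k=\infty$ if $\nu$ is irrational. The upper bounds also hold for smooth nonlinear fluxes that are linearly stable.

## 1. Introduction and Related Work

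A finite volume scheme is determined by its numerical flux. Several recent works replace this flux by a neural network [4, 14, 15]. Baba et al. [1] study a family, denoted NFVM$_a^b$, in which the network sees a rectangle of $a$ cells and $b$ time levels. In their experiments, NFVM$_4^5$ is much more accurate than NFVM$_2^1$ and comes close to a discontinuous Galerkin method. Their approximation guarantees, like the later ones of El Kabid, Bayen and Piccoli [5], concern two-point fluxes without memory.

Adding time levels is attractive because it does not widen the spatial stencil. It is therefore natural to ask whether memory can replace width:

> *For a fixed number of cells $a$, which orders can a stable scheme reach if the number of time levels $b$ is unrestricted?*

We write $p^*(a,\nu)$ for the supremum of these orders for linear transport at Courant number $\nu$. Counting coefficients gives no upper bound, since there are $ab$ of them.

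For $b=1$ the answer is classical. The order is at most $a$, and Strang's interpolation schemes attain it stably [17]. Iserles and Strang [7] found the barrier for general two-level stencils. Strang and Iserles [18] treated several time levels in the limit of small Courant numbers.

Less is known for several levels at a fixed Courant number. Jeltsch and Smit [11] conjectured that the order is at most twice the number of stencil points on either side of the characteristic. Jeltsch, Renaut and Smit [10] proved this for a class of three-level schemes. Stable multi-level schemes of high order, without the requirement of the flux form used here, were studied by Iserles [6], Jeltsch and Kiani [8], and Kim [12]. A recent barrier of Zeng [21] concerns Hermite-type discretizations. We know of no published result showing that $p^*(a,\nu)$ is finite for general $a$, or determining its growth.

Our proofs build on several existing ideas. Bounding an order of contact by a number of poles is the principle behind order stars [20] and the comparison theorems of Jeltsch and Nevanlinna [9]. For $a=2$ and integer $1/\nu$, our upper bound is a form of the boundary Schwarz lemma of Burns and Krantz [2] and Chelst [3]. We also use the standard form of rational inner functions on the bidisc [16], and the Padé approximants of $Z^\beta$, which appear in [7] and as Thiran's fractional delay filters [19].

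The main new step is a construction of stable symbols whose order is quadratic in their width. We use it twice: to build schemes, and to build test curves against which every other scheme is compared.

### 1.1. Contributions

Let $a\ge2$ be even and $0<\nu<1$.

1. We solve the two-cell case (Theorem 4.4):
$$p^*(2,\nu)=2\lceil1/\nu\rceil-2 .$$
For $\nu\ge1/2$, no amount of memory improves on the order of the Lax–Wendroff scheme.

2. For $\nu=k/m$ in lowest terms, we determine $p^*$ up to an error independent of $a$ (Theorem 4.3):
$$am-2k-3(k-1)m\le p^*(a,k/m)\le am-2k .$$
In particular, $p^*(a,1/m)=am-2$.

3. We determine $p^*$ up to absolute constants for all $a$ and $\nu$ (Theorem 4.7):
$$p^*(a,\nu)\asymp \frac{a\min(a,k)}{\nu},$$
with $k=\infty$ for irrational $\nu$. Growth in $a$ is thus linear at rational Courant numbers and quadratic at irrational ones.

4. We transfer the upper bounds to smooth nonlinear fluxes (Corollary 4.9).

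Section 2 defines order and stability, and Section 3 introduces the polynomials used in the proofs. Section 4 contains the results, which Section 5 applies to traffic models. Two technical lemmas are proved in Appendix A.

## 2. Background

### 2.1. Conservation laws and extended stencils

Consider $\partial_tu+\partial_xf(u)=0$ on a uniform mesh with fixed ratio $\alpha=\Delta t/\Delta x$. Write $a=2r$. The $(a,b)$-stencil of [1] consists of the $b$ most recent values in the $r$ cells on each side of an interface:
$$\mathcal U^n_{j+1/2}=\big(u^{n-l}_{j-i}\big)_{-r\le i<r,\;0\le l<b}.$$
A numerical flux $F:\mathbb R^{a\times b}\to\mathbb R$ defines the update
$$u_j^{n+1}=u_j^n-\alpha\Big(F(\mathcal U^n_{j+1/2})-F(\mathcal U^n_{j-1/2})\Big).\tag{2.1}$$
We omit the clipping of $u$ used in [1], which is inactive near constant states in the interior of the admissible range.

### 2.2. Order and stability

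Until Section 4.5 we take $f(u)=vu$ and a real linear flux,
$$\alpha F(\mathcal U^n_{j+1/2})=\sum_{i,l}\phi_{il}\,u^{n-l}_{j-i}.$$
We set
$$\nu=\alpha v\in(0,1),\qquad D=1/\nu>1 .$$
Let $X$ and $Y$ stand for the shifts $j\mapsto j-1$ and $n\mapsto n-1$. Then (2.1) reads $P(X,Y)u=0$, with the *symbol*
$$P(X,Y)=1-Y+Y(1-X)\sum_{i=-r}^{r-1}\sum_{l=0}^{b-1}\phi_{il}X^iY^l .\tag{2.2}$$
Note that $P(X,0)=1$ and $P(1,Y)=1-Y$.

The cell averages of an exact solution depend only on $Dj-n$. By Taylor expansion, their one-step residual is $O(\Delta x^{p+1})$ for all smooth solutions exactly when $P$ has order $p$ in the following sense.

**Definition 2.1 (Order).** A Laurent polynomial $P$ has *order $p$* if $P(e^{-Ds},e^s)=O(s^{p+1})$ as $s\to0$. We do not require $p$ to be maximal.

**Definition 2.2 (Stability).** The scheme is *stable* if there is a constant $C$ such that $\sup_n\|u^n\|_{\ell^2}\le C\max_{0\le l<b}\|u^l\|_{\ell^2}$ for all starting values.

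By Fourier transform, stability means that the companion matrices of $z^bP(X,1/z)$, $|X|=1$, are uniformly power bounded. It implies the von Neumann condition
$$P(X,Y)\ne0\qquad\text{for }|X|=1,\ |Y|<1 .\tag{2.3}$$

We define $p^*(a,\nu)$ as the supremum of the orders of all stable schemes (2.2), over all $b\ge1$. It is nondecreasing in $a$. Our upper bounds use only (2.3), and our lower bounds produce schemes that are stable in the sense of Definition 2.2.

## 3. Reflected Polynomials

### 3.1. Definition

For integers $K,M\ge1$, let $\mathcal B=\{0,\dots,K\}\times\{1,\dots,M-1\}$.

**Definition 3.1.** A *reflected polynomial of type $(K,M)$* is a polynomial
$$T(X,Y)=G(X,Y)-X^KY^MG(1/X,1/Y),\qquad G=1+\sum_{(i,j)\in\mathcal B}g_{ij}X^iY^j,$$
with real $g_{ij}$. It is *passive* if $G$ has no zero in the closed bidisc $\{|X|\le1,\ |Y|\le1\}$.

Every such $T$ satisfies $T(X,0)=1$ and $T(1,1)=0$, and its leading coefficient in $Y$ is $-X^K$.

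Put $g_{00}=1$. For all $s$ and $\tau$,
$$T(e^{-Ds},e^\tau)=2e^{(M\tau-KDs)/2}\sum_{i,j}g_{ij}\sinh\Big(\big(j-\tfrac M2\big)\tau-\big(i-\tfrac K2\big)Ds\Big).\tag{3.1}$$
We call
$$\mu_{ij}=j-iD-\tfrac12(M-KD)$$
the *node* of the monomial $X^iY^j$. Taking $\tau=s$ in (3.1), we see that $T$ has order $2N$ if and only if
$$\sum_{i,j}g_{ij}\,\mu_{ij}^{\kappa}=0\qquad\text{for }\kappa=1,3,\dots,2N-1 .\tag{3.2}$$

**Lemma 3.2.** *If $T$ is passive, then $|T(X,Y)|\ge c(1-|Y|)$ on the closed bidisc for some $c>0$. Consequently $\partial_YT(1,1)\ne0$, and $T\neq0$ for $|X|\ge1$, $|Y|>1$.*

*Proof.* Write $T=G(1-\psi)$. The function $\psi/Y$ is holomorphic near the closed bidisc and has modulus one when $|X|=|Y|=1$. Hence $|\psi|\le|Y|$, which gives the bound. Applying it at $(1,Y)$ with $Y\uparrow1$ shows that $\partial_YT(1,1)\neq0$. The last claim follows from $T(X,Y)=-X^KY^MT(1/X,1/Y)$. ∎

### 3.2. The Padé family

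For an integer $d\ge1$ and a real number $\beta>0$, let
$$Q_{d,\beta}(Z)=\sum_{l=0}^dq_lZ^l={}_2F_1(-d,\beta-d;\beta+1;Z),\qquad q_l=(-1)^l\binom dl\frac{(\beta-d)_l}{(\beta+1)_l},$$
where $(x)_l=x(x+1)\cdots(x+l-1)$. Parts (a) and (b) of the next lemma are classical [7, 19].

**Lemma 3.3.** *The polynomial $Q=Q_{d,\beta}$ has the following properties.*

*(a) $Q(1)\ne0$, and $\sum_lq_l\big(l+\frac{\beta-d}2\big)^\kappa=0$ for $\kappa=1,3,\dots,2d-1$.*

*(b) If $\beta>d-1$, then $Q$ has no zero in $|Z|\le1$.*

*(c) If $d\ge2$ and $d-2<\beta<d-1$, then $Q$ has a zero in $(-1,0)$.*

*(d) If $\beta\ge2d$, then $|Q(Z)|\ge3^{-d}\max\big(|Z-1|,\frac d{2\beta}\big)^d$ on $|Z|=1$.*

The proof is in Appendix A.1.

## 4. Theoretical Results

We first prove one lemma for upper bounds and one for lower bounds. Each theorem then follows from a suitable choice of reflected polynomial.

### 4.1. Comparison lemma

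Let $T$ be a reflected polynomial of order $\tilde p\ge1$ with $\partial_YT(1,1)\ne0$. Let $H$ be its irreducible factor over $\mathbb C$ that vanishes at $(1,1)$, and let $\mathcal R$ be the compact Riemann surface of $H$. We regard $X$ and $Y$ as meromorphic functions on $\mathcal R$.

By the implicit function theorem, there is a local coordinate $s$ at the point $(1,1)$ in which
$$X=e^{-Ds},\qquad Y=e^s+O(s^{\tilde p+1}).\tag{4.1}$$
Let $\Omega$ be the connected component of $\{1<|X|\le\infty\}\subset\mathcal R$ that contains the points with $s$ small and $\operatorname{Re}s<0$.

**Lemma 4.1 (Comparison).** *Assume that $|Y|\le1$ on $\Omega$. Let $n_T$ be the number of poles of $X^rY$ in $\Omega$, counted with multiplicity. If a symbol (2.2), with any $b$, satisfies (2.3) and has order $p$, then*
$$\min(p,\tilde p)\le2n_T .$$

*Proof.* For $0\le\rho\le1$, consider the meromorphic function $g_\rho=P(X,\rho Y)$ on $\mathcal R$.

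*Step 1: for $\rho<1$, $g_\rho$ has at most $n_T$ zeros in $\Omega$.* The functions $1/X$ and $Y$ are holomorphic near $\overline\Omega$, and $(P-1)/(X^rY)$ is a polynomial in them. So $g_\rho$ has at most $n_T$ poles in $\Omega$.

The boundary of $\Omega$ consists of finitely many analytic arcs, on which $|X|=1$ and $|Y|\le1$. By (2.3), $g_\rho$ has no zeros or poles there when $\rho<1$. Since $g_0=1$, the total winding number of $g_\rho$ along $\partial\Omega$ is zero. The claim follows from the argument principle.

*Step 2: $g_1\not\equiv0$.* Otherwise $H$ divides the polynomial $X^rP$, so $H(1,Y)$ divides $1-Y$. Since $H$ divides $T$, we may normalize $H(X,0)=1$, and the leading coefficient of $H$ in $Y$ is a monomial in $X$. Thus $\deg_YH=\deg H(1,\cdot)=1$, and $H=1-X^jY$ for some integer $j\ge0$. Now (4.1) gives $jD=1$, which is impossible because $D>1$.

By (4.1), we therefore have
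$$g_1=\gamma s^q+O(s^{q+1}),\qquad\gamma\ne0,\quad q\ge\min(p,\tilde p)+1 .$$

*Step 3: splitting this zero.* Since $P(1,Y)=1-Y$, we can factor
$$P=(1-Yz(X))\,E(X,Y)$$
near $(1,1)$, with $z$ and $E$ holomorphic and $z(1)=E(1,1)=1$. By (2.3), $|z(X)|\le1$ when $|X|=1$.

On $\mathcal R$, put $w(s)=Yz(X)$, so that $1-w(s)=\gamma s^q+O(s^{q+1})$. Small imaginary values of $s$ belong to $\partial\Omega$, and hence satisfy $|w(s)|\le1$. It follows that $\operatorname{Re}\big(\gamma(\pm\mathrm i)^q\big)\ge0$.

Consequently, none of the $q$ solutions of $\gamma\omega^q=-1$ is purely imaginary. They are equally spaced on a circle, so at least $\lfloor q/2\rfloor$ of them have negative real part. By Rouché's theorem, as $\rho\uparrow1$ the equation $w(s)=1/\rho$ has a solution
$$s=(1/\rho-1)^{1/q}(\omega+o(1))$$
for each $\omega$. These solutions are zeros of $g_\rho$, and at least $\lfloor q/2\rfloor$ of them lie in $\Omega$. Step 1 gives $q\le2n_T+1$. ∎

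### 4.2. Realization lemma

A passive polynomial need not have the flux form (2.2). The next lemma converts it to that form, using additional time levels but no additional cells.

**Lemma 4.2 (Realization).** *Let $T$ be passive of type $(K,M)$ and of order $2N$. Assume that the numbers $|\mu_{ij}|$, $(i,j)\in\mathcal B$, take at least $N$ distinct nonzero values. Then $p^*(2K,\nu)\ge2N$.*

*Proof. Step 1: adding dissipation.* Put $L=2N+2$. Let $\Sigma$ be the real polynomial such that
$$\Sigma(Y)+\Sigma(1/Y)=2(2-Y-1/Y)^{N+1}.$$
Then $\Sigma(1)=0$, and $\operatorname{Re}\Sigma=|1-Y|^L$ on the unit circle. Since $|1-Y|^L$ is subharmonic, $\operatorname{Re}\Sigma\ge|1-Y|^L$ in the disc. For $\delta>0$, define $\chi(Y)=Ye^{-\delta\Sigma(Y)}$. It satisfies
$$|\chi(Y)|\le|Y|\,e^{-\delta|1-Y|^L}\qquad(|Y|\le1).\tag{4.2}$$
Moreover, $\log\chi(e^s)=\tau_\delta(s)+O(s^L)$, where
$$\tau_\delta(s)=s-\tfrac\delta2\big(\Sigma(e^s)-\Sigma(e^{-s})\big)$$
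is odd in $s$.

With $\tau=\tau_\delta(s)$, the sum in (3.1) is odd in $s$. Requiring it to be $O(s^{2N+1})$ imposes $N$ real linear equations on the $g_{ij}$. These equations depend continuously on $\delta$, and at $\delta=0$ they reduce to (3.2).

Choose $N$ points of $\mathcal B$ whose nodes have distinct nonzero moduli. The corresponding matrix $(\mu_{ij}^\kappa)$ is a rescaled Vandermonde matrix, so it is invertible. For small $\delta$ we can therefore solve the equations by a small change of these $N$ coefficients. The resulting reflected polynomial $T_\delta$ is still passive.

Fix such a $\delta$ and set $\widehat T(X,Y)=T_\delta(X,\chi(Y))$. Then $\widehat T(e^{-Ds},e^s)=O(s^{2N+1})$. By Lemma 3.2 and (4.2), there is $c>0$ such that
$$|\widehat T(X,Y)|\ge c\max\big(1-|Y|,\ |1-Y|^L\big)\qquad(|X|,|Y|\le1).\tag{4.3}$$

*Step 2: flux form.* By (4.3), the entire function $A(Y)=\widehat T(1,Y)/(1-Y)$ has no zero in the closed disc. Also $A(0)=1$. The quotient $P_0=\widehat T/A$ is a polynomial of degree at most $K$ in $X$, with $P_0(X,0)=1$ and $P_0(1,Y)=1-Y$. Hence
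$$P_0=1-Y+Y(1-X)\sum_{i=0}^{K-1}X^i\Phi_i(Y),$$
where each $\Phi_i$ is holomorphic near the closed disc and real on the real axis.

Write $\Phi_i$ as a polynomial plus $(1-Y)^L\Psi_i(Y)$, with $\Psi_i$ holomorphic near the closed disc. Replace each $\Psi_i$ by a Taylor polynomial at $0$. This yields a symbol $P$ of the form (2.2), with $r=K$ and finite $b$.

Since $P-P_0=O((1-Y)^L)$, the symbol $P$ has order $2N$. If the Taylor polynomials have high enough degree, then (4.3) gives $|P-P_0|\le\frac12|P_0|$ on the closed bidisc. So $P$ also satisfies (4.3), with another constant.

*Step 3: stability.* Let $|X_0|=1$. By (4.3) for $P$, the eigenvalues of the companion matrix at $X_0$ lie in the open unit disc, except possibly for a simple eigenvalue $1$.

For $X$ on the circle near $X_0$, a continuous spectral projection separates that eigenvalue, if present. Its modulus stays at most one, and the remaining eigenvalues stay in a disc of radius less than one. The powers of the matrix are thus uniformly bounded near $X_0$. Compactness of the circle gives stability. ∎

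The flux constructed here reads only the cells upwind of the interface.

### 4.3. Rational Courant numbers and two-cell fluxes

**Theorem 4.3.** *Let $\nu=k/m\in(0,1)$ be in lowest terms. For every even $a\geq2$,*
$$am-2k-3(k-1)m\le p^*(a,\nu)\le am-2k .$$
*In particular, $p^*(a,1/m)=am-2$ for all $m\ge2$.*

*Proof.* The reflected polynomial $T=1-X^kY^m$ has every order. Its Riemann surface is the sphere, with $X=t^{-m}$ and $Y=t^k$, and $\Omega$ is the disc $|t|<1$. Here $n_T=rm-k$, so Lemma 4.1 gives the upper bound.

The lower bound is trivial if $k>r$. Otherwise let $\ell=\lfloor r/k\rfloor$, $K=\ell k$ and $M=\ell m$. The polynomial $1-X^KY^M$, with $G=1$, is passive and has every order. Its nodes satisfy
$$-k\mu_{ij}=im-jk=(Km-k)-\big((K-i)m+(j-1)k\big).$$
Hence each element of the semigroup $\{i'm+j'k:i',j'\in\mathbb Z_{\ge0}\}$ that is smaller than $Km-k$ gives a different negative node with $(i,j)\in\mathcal B$.

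By Sylvester's theorem, this semigroup omits exactly $(k-1)(m-1)/2$ nonnegative integers. Lemma 4.2 therefore yields
$$p^*(a,\nu)\ge2(Km-k)-(k-1)(m-1).\tag{4.4}$$
Since $K\ge r-k+1$, the stated bound follows. ∎

**Theorem 4.4.** *For every $\nu\in(0,1)$, we have $p^*(2,\nu)=2\lceil1/\nu\rceil-2$.*

*Proof.* By Theorem 4.3, we may assume that $D$ is not an integer. For $d\geq1$, put $\beta=D-1$, $Q=Q_{d,\beta}$ and $\widetilde Q(Y)=Y^dQ(1/Y)$. Then
$$T=Q(Y)-XY\widetilde Q(Y)$$
is a reflected polynomial of type $(1,d+1)$, with nodes $\mu_{0l}=l+(\beta-d)/2$. By Lemma 3.3(a) it has order $2d$, and
$$\partial_YT(1,1)=D\,\partial_XT(1,1)=-DQ(1)\ne0 .$$

For the lower bound, take $d=\lceil D\rceil-1$. Then $\beta>d-1$, so $T$ is passive by Lemma 3.3(b). The nodes $\mu_{01},\dots,\mu_{0d}$ are positive and distinct, and Lemma 4.2 gives $p^*(2,\nu)\ge2d$.

For the upper bound, take $d=\lceil D\rceil$. The surface $\mathcal R$ is the $Y$-sphere, with $XY=Q/\widetilde Q$. On the circle $|Y|=1$ we have $|X|=1$, so $\Omega$ does not meet this circle. By (4.1), it lies inside.

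By Lemma 3.3(c), one of the $d$ zeros of $\widetilde Q$ lies outside the disc. Hence $n_T\le d-1$. Lemma 4.1 gives $\min(p,2d)\le2d-2$, and therefore $p\le2\lceil D\rceil-2$. ∎

### 4.4. Arbitrary width and Courant number

For general $\nu$ we need passive polynomials whose order is quadratic in $K$. The construction uses a Levinson-type product estimate (compare [13]), proved in Appendix A.2. Let $\mathcal C_n$ be the circle $|z-(n-\frac34)|=\frac18$.

**Lemma 4.5.** *There are absolute constants $\theta_0\in(0,\frac1{100}]$ and $c>0$ with the following property. If $t_1,\dots,t_{n_0}$ are real and $|t_j-(j-\frac34)|\le\theta_0$ for all $j$, then*
$$\prod_{j=1}^{n_0}\big|1-z^2/t_j^2\big|\ge c\qquad\text{for }z\in\mathcal C_n,\ 1\le n\le n_0 .$$

**Proposition 4.6.** *There is an absolute integer $\Lambda$ with the following property. Let $R\ge\Lambda$ be an integer such that none of $D,2D,\dots,RD$ is an integer. Then some reflected polynomial satisfies the hypotheses of Lemma 4.2 with*
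$$K\le4R,\qquad M\le10RD,\qquad2N\ge R^2D/\Lambda .$$

We place the nodes in small clusters. The cluster near the origin carries a Padé polynomial. The other clusters cancel its error to high order, and their contribution is too small to create a zero in the bidisc.

*Proof.* Put $\theta=4/\Lambda$, and assume $\theta\le\theta_0$. Below, $C$ denotes absolute constants that do not depend on $\Lambda$.

*Step 1: choice of monomials.* Write $e(i,j)=j-iD$. Dirichlet's theorem gives coprime positive integers $k_0\le R$ and $m_0$ such that $\varepsilon=e(k_0,m_0)$ satisfies $|\varepsilon|<1/R$. By hypothesis, $\varepsilon\ne0$. We have
$$e(i,j)=\frac{jk_0-im_0}{k_0}+\frac{i\varepsilon}{k_0}.$$
Let $i$ range over $k_0$ consecutive integers and $j$ over $\mathbb Z$. Then $jk_0-im_0$ takes every integer value, while the last term varies by less than $1/k_0$. This proves:

$(\ast)$ *For every real $\lambda$ and integer $i_0$, there are integers $i,j$ with $i_0\le i<i_0+k_0$ and $|e(i,j)-\lambda|\le2/k_0$.*

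Set
$$d=\lfloor R/k_0\rfloor\geq1,\qquad h=\Lambda/k_0,\qquad\eta=|\varepsilon|/h,\qquad Z=X^{k_0}Y^{m_0},$$
and note that $d|\varepsilon|<1/k_0$.

Apply $(\ast)$ with $i_0=2R$ and $\lambda=-4\operatorname{sgn}(\varepsilon)/k_0$, and call the resulting pair $(k_1,m_1)$. The number $\beta=-e(k_1,m_1)/\varepsilon$ satisfies $2/k_0\le\beta|\varepsilon|\le6/k_0$. Hence
$$\beta\ge2d,\qquad\beta\eta\le6/\Lambda\le\tfrac12 .\tag{4.5}$$

Take $K=k_1+dk_0\le4R$ and $M=m_1+dm_0$. Then
$$c_0:=\tfrac12(M-KD)=\tfrac12(d-\beta)\varepsilon,\qquad|c_0|\le3/k_0 .$$
In particular, $M\le4RD+6\le10RD$. For $0\le l\le d$, the node of $Z^l$ is $h\xi_l$, where
$$\xi_l=\frac\varepsilon h\Big(l+\frac{\beta-d}2\Big),\qquad|\xi_l|\le\theta .$$
The $2d+2$ numbers $\pm\xi_l$ are distinct.

Let $n_0=\lfloor RD/h\rfloor\ge1$. For $1\le n\le n_0$, apply $(\ast)$ with $i_0=0$ and $\lambda=c_0+(n-\frac34)h$, and call the resulting pair $(i_n,j_n)$. For $0\le l\le d$, the node of $X^{i_n}Y^{j_n}Z^l$ is $h\xi_{n,l}$, where
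$$\xi_{n,l}=\xi_{n,0}+l\varepsilon/h,\qquad|\xi_{n,l}-(n-\tfrac34)|\le\theta .$$
These nodes are positive and distinct. Their number is
$$N=n_0(d+1)\ge\frac{RD}{2h}\cdot\frac R{k_0}=\frac{R^2D}{2\Lambda}.$$
We also have
$$0<\frac h4-\frac5{k_0}\le j_n\le2RD-\frac{3h}4+\frac5{k_0}<2RD-\frac6{k_0}\le m_1 .$$
So the exponents of all the monomials $X^{i_n}Y^{j_n}Z^l$, and those of $Z,\dots,Z^d$, lie in $\mathcal B$.

*Step 2: order conditions.* Let $Q=Q_{d,\beta}$. By Lemma 3.3(a), the function
$$A(z)=\sum_{l=0}^dq_l\Big(\frac1{z-\xi_l}-\frac1{z+\xi_l}\Big)$$
is $O(z^{-2d-2})$ at infinity. Therefore $A(z)=\gamma/\prod_l(z^2-\xi_l^2)$ for a constant $\gamma$. Its residue at $\xi_0$ is $q_0=1$, which gives
$$|\gamma|=2|\xi_0|\prod_{l=1}^d|\xi_0^2-\xi_l^2|\le(2\theta)^{d+1}\,d!\,\eta^d .\tag{4.6}$$

Put $B(z)=\prod_{n,l}(1-z^2/\xi_{n,l}^2)$. Let $V$ be the rational function $AB$ minus its polynomial part. It is even, and it is $O(z^{-2})$ at infinity.

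The difference $V/B-A$ is a polynomial divided by $B$. It is even and vanishes at infinity. Hence there are real numbers $c_{n,l}$ such that
$$\frac{V(z)}{B(z)}=A(z)+\sum_{n,l}c_{n,l}\Big(\frac1{z-\xi_{n,l}}-\frac1{z+\xi_{n,l}}\Big).$$
The left side is $O(z^{-2N-2})$. Expanding at infinity, we obtain
$$\sum_lq_l\,\xi_l^\kappa+\sum_{n,l}c_{n,l}\,\xi_{n,l}^\kappa=0\qquad(\kappa=1,3,\dots,2N-1).$$
This is (3.2) for
$$G=Q(Z)+\sum_{n=1}^{n_0}X^{i_n}Y^{j_n}G_n(Z),\qquad G_n(Z)=\sum_{l=0}^dc_{n,l}Z^l .$$
It remains to show that $G$ has no zero in the closed bidisc.

*Step 3: a bound for $V/B$.* On the circle $|\zeta|=\frac1{10}$ we have $|A(\zeta)|\le200^{d+1}|\gamma|$ and
$$|B(\zeta)|\le\exp\Big(\tfrac1{100}\sum_{n,l}\xi_{n,l}^{-2}\Big)\le C^{d+1}.$$
For $|z|\ge\frac18$, Cauchy's formula and the evenness of $V$ give
$$|V(z)|=\bigg|\frac1{2\pi\mathrm i}\oint_{|\zeta|=1/10}\frac{\zeta A(\zeta)B(\zeta)}{z^2-\zeta^2}\,d\zeta\bigg|\le\frac{C^{d+1}|\gamma|}{|z|^2}.$$
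Applying Lemma 4.5 once for each $l$, we get $|B|\ge c^{d+1}$ on $\mathcal C_n$. Since $|z|\ge n/8$ there,
$$|V/B|\le C^{d+1}|\gamma|\,n^{-2}\qquad\text{on }\mathcal C_n .\tag{4.7}$$

*Step 4: passivity.* The only possible poles of $V/B$ inside $\mathcal C_n$ are $\xi_{n,0},\dots,\xi_{n,d}$. Since these points are equally spaced, the coefficient of $(Z-1)^j$ in $G_n$ is
$$\sum_lc_{n,l}\binom lj=\frac{(h/\varepsilon)^j}{j!}\,\frac1{2\pi\mathrm i}\oint_{\mathcal C_n}\frac{V(z)}{B(z)}\prod_{l<j}(z-\xi_{n,l})\,dz .$$
The product has modulus at most one on $\mathcal C_n$. Using (4.6), (4.7) and $d!/j!\le d^{d-j}$, we find
$$|G_n(Z)|\le\frac{(C\theta)^{d+1}}{n^2}\sum_{j=0}^d(d\eta)^{d-j}|Z-1|^j .$$

By (4.5), we have $d\eta\le d/(2\beta)$, and Lemma 3.3(d) applies. After enlarging $C$, we obtain
$$|G_n(Z)|\le\frac{(C\theta)^{d+1}}{n^2}\,|Q(Z)|\qquad\text{on }|Z|=1 .$$
By Lemma 3.3(b) and the maximum principle, the same bound holds for $|Z|\le1$.

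Now fix $\Lambda$ so large that $C\theta\le\frac12$. On the closed bidisc,
$$|G|\ge\Big(1-\tfrac14\sum_{n\geq1}n^{-2}\Big)|Q(Z)|>0 .\qquad∎$$

We now apply Proposition 4.6 at two scales. Taking $R$ smaller than $r$ produces a scheme, and taking $R$ much larger than $r$ produces a test curve.

**Theorem 4.7.** *There are absolute constants $c,C>0$ such that, for all even $a\geq2$ and all $\nu\in(0,1)$,*
$$c\,\frac{a\min(a,k)}\nu\le p^*(a,\nu)\le C\,\frac{a\min(a,k)}\nu .$$
*Here $k$ is the numerator of $\nu$ in lowest terms, and $k=\infty$ if $\nu$ is irrational.*

*Proof.* It suffices to compare $p^*$ with $r\min(r,k)D$. Proposition 4.6 applies whenever $\Lambda\le R<k$.

*Lower bound.* There are three cases.

- Suppose that $k\le r$, and write $\nu=k/m$. In (4.4) we have $K\ge\max(k,r/2)$ and $(k-1)(m-1)\le Km-k$. Therefore $p^*\ge Km-k\ge Km/2\ge rkD/4$.
- Suppose that $k>r\ge4\Lambda$, and take $R=\lfloor r/4\rfloor$. Proposition 4.6 and Lemma 4.2 give $p^*\ge r^2D/(64\Lambda)$.
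- Suppose that $k>r$ and $r<4\Lambda$. Theorem 4.4 gives $p^*\ge D\ge r^2D/(16\Lambda^2)$.

*Upper bound.* Let $R=21\Lambda r$. If $k\le R$, Theorem 4.3 gives
$$p^*\le2rkD\le42\Lambda\,r\min(r,k)D .$$

If $k>R$, let $T$ be the passive polynomial of Proposition 4.6. By Lemma 3.2, we have $\partial_YT(1,1)\ne0$ and $|Y|\le1$ on $\Omega$. The function $X$ has degree $\deg_YH\le M$ on $\mathcal R$, so
$$n_T\le rM\le10rRD .$$
The order of $T$ is at least $R^2D/\Lambda=21rRD$, which exceeds $2n_T$. Lemma 4.1 therefore gives
$$p\le2n_T\le420\Lambda\,r^2D$$
for every symbol of order $p$ that satisfies (2.3). ∎

**Remark 4.8 (Counting upwind points).** For fixed $b$, the update stencil has
$$S=\sum_{i=1}^r\min\big(b,\lceil iD\rceil-1\big)\ge\tfrac14\,r\min(b,rD)$$
points strictly upwind of the characteristic. Under (2.3), the upper bound just proved shows that $P(e^{-Ds},e^s)\not\equiv0$. Counting its exponentials then gives $p\le(2r+1)b$.

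Together with $p\le Cr^2D$, this shows that $p\le C'S$ for all $a$, $b$ and $\nu$, with $C'$ absolute. So for these schemes the upwind bound proposed in [11] holds up to a constant factor. We do not prove it with the factor $2$.

### 4.5. Nonlinear fluxes

**Corollary 4.9.** *Let $f$ be smooth, and let $\bar u$ be a state with $\nu=\alpha|f'(\bar u)|\in(0,1)$. Let $F$ be a flux on the $(a,b)$-stencil that is smooth near the constant stencil $\bar u$. Assume that:*

- *the residual of (2.1) is $O(\Delta x^{p+1})$ on the cell averages of all smooth solutions with values near $\bar u$;*
- *the linearization of (2.1) at $\bar u$ satisfies (2.3).*

*Then $p$ satisfies the upper bounds of Theorems 4.3, 4.4 and 4.7.*

*Proof.* The stencil is symmetric, so we may assume that $f'(\bar u)>0$. Consider the local smooth solution with initial data $\bar u+\epsilon\varphi$, where $\varphi\in C_c^\infty(\mathbb R)$.

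Its residual at the origin is a smooth function of $(\Delta x,\epsilon)$ near $(0,0)$. For each small $\epsilon$, the derivatives of this function in $\Delta x$ of orders $0,\dots,p$ vanish at $\Delta x=0$. Differentiating in $\epsilon$ at $0$ shows that the linearized scheme has order $p$ for the speed $f'(\bar u)$. The proofs of the upper bounds use only this fact and (2.3). ∎

## 5. Application to Traffic Models

The Lighthill–Whitham–Richards equation with a triangular flux reduces to linear transport in each traffic regime. The evaluation mesh of [1] has $\alpha=0.1$, and its triangular fluxes have wave speeds of modulus $1$ or $2$. The Courant numbers are thus $1/10$ and $1/5$, so Theorem 4.3 gives exact values. The table also lists $\nu=1/2$ for comparison.

| Cells | Best order, $b=1$ | $p^*$ at $\nu=1/10$ | $p^*$ at $\nu=1/5$ | $p^*$ at $\nu=1/2$ |
|---|---|---|---|---|
| $a=2$ | 2 | 18 | 8 | 2 |
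| $a=4$ | 4 | 38 | 18 | 6 |

At these small time steps, the temporal stencil has considerable room to raise the order. Most of this room is gone at $\nu=1/2$.

For Greenshields' flux or Burgers' equation, the Courant number varies with the state and fills an interval. Suppose that the hypotheses of Corollary 4.9 hold at every state. Then $p\le am-2k$ for every reduced fraction $k/m\in(0,1)$ in that interval, so the order grows at most linearly in $a$. If the interval contains $1/2$, then $p\le2a-2$, whatever the length of the memory or the size of the network.

## 6. Conclusion

A temporal stencil can raise the order of a stable conservative scheme substantially, but only to a finite limit set by the spatial width and the Courant number. We found this limit exactly for two-cell fluxes and for Courant numbers $1/m$, and up to absolute constants in all other cases.

Three questions remain. First, the constants in Theorem 4.7 are far apart, and the exact value of $p^*$ is undetermined in general. Second, Lemma 4.2 gives no estimate of the number of time levels it needs, so we make no claim that the extremal schemes are efficient or that training finds them. Third, our lower bounds concern linear transport and do not address accuracy near shocks.

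## Appendix A. Proofs of the Technical Lemmas

### A.1. Proof of Lemma 3.3

Put $x_l=l+(\beta-d)/2$ and
$$\varpi=(-1)^dq_d=\prod_{l=1}^d\frac{\beta-l}{\beta+l}.$$

*(a)* The Chu–Vandermonde identity gives $Q(1)=(d+1)_d/(\beta+1)_d\ne0$.

For $\beta>d$, the divided difference at the $2d+2$ points $\pm x_l$ annihilates polynomials of degree at most $2d$. Its weight at $x_l$ is
$$\frac{(-1)^{d-l}}{l!\,(d-l)!\,(\beta-d+l)_{d+1}},$$
which is a fixed nonzero multiple of $q_l$. Its weight at $-x_l$ is the opposite number. This proves the identities for $\beta>d$. They are rational in $\beta$, so they hold for all $\beta>0$.

*(b)* Let $E(s)=\sum_lq_le^{x_ls}$. By (a), $E(s)-E(-s)=O(s^{2d+1})$. Hence, with $Z=e^s$,
$$E'(s)E(-s)+E(s)E'(-s)=\sum_{l,l'}q_lq_{l'}(x_l+x_{l'})Z^{l-l'}=O(s^{2d}).$$
This Laurent polynomial has exponents between $-d$ and $d$, and its top coefficient is $\beta q_d$. It therefore equals $\beta\varpi(2-Z-1/Z)^d$. On $|Z|=1$, the identity reads
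$$(\beta-d)|Q|^2+2\operatorname{Re}\big(ZQ'\,\overline Q\big)=\beta\varpi\,|Z-1|^{2d}.\tag{A.1}$$

If $\beta>d-1$ and $\beta\ne d$, then $\varpi\ne0$. So (A.1) and $Q(1)\ne0$ exclude zeros on the circle. If $\beta=d$, then $Q=1$. The number of zeros in the disc is thus constant for $\beta\in(d-1,\infty)$, and it equals zero.

*(c)* Kummer's identity states that
$${}_2F_1(-d,x;1+x+d;-1)=\frac{(1+x)_d}{(1+x/2)_d}.$$
Take $x=\beta-d\in(-2,-1)$. Exactly one factor on the right is negative, so $Q(-1)<0<Q(0)$.

*(d)* Here $3^{-d}\le\varpi\le1$. Let $Z_1,\dots,Z_d$ be the zeros of $Q$, which lie outside the closed disc by (b). We use twice the fact that $\operatorname{Re}\frac u{u-v}\le\frac12$ whenever $|u|\le|v|$ and $u\ne v$.

First, this fact gives $2\operatorname{Re}(ZQ'/Q)\le d$ on the unit circle. By (A.1),
$$|Q(Z)|\ge\sqrt\varpi\,|Z-1|^d\ge3^{-d}|Z-1|^d\qquad(|Z|=1).$$

Next, $Q$ solves the hypergeometric equation
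$$Z(1-Z)Q''+\big(\beta+1-(\beta+1-2d)Z\big)Q'+d(\beta-d)Q=0 .$$
Its zeros avoid the singular points $0$ and $1$, so they are simple. Let $Z_1$ be a zero closest to $1$. Evaluating $Q''/Q'$ at $Z_1$ gives
$$\sum_{j=2}^d\frac{2(Z_1-1)}{Z_1-Z_j}=2d-(\beta+1)\frac{Z_1-1}{Z_1}.$$
The left side has real part at most $d-1$. Since $|Z_1|>1$, it follows that
$$|Z_1-1|\ge\frac{d+1}{\beta+1}\ge\frac d\beta .$$
For $|Z-1|\le d/(2\beta)$ we conclude that
$$|Q(Z)|=\varpi\prod_j|Z-Z_j|\ge3^{-d}\Big(\frac d{2\beta}\Big)^d .$$
The two lower bounds together prove (d). ∎

### A.2. Proof of Lemma 4.5

Let $z\in\mathcal C_n$, and suppose first that $t_j=j-\frac34$ for all $j\ge1$. Euler's product and the reflection formula give
$$\prod_{j=1}^\infty\Big(1-\frac{z^2}{(j-\frac34)^2}\Big)=\frac{\Gamma(\frac14)^2}\pi\,\sin\big(\pi(\tfrac14-z)\big)\,\frac{\Gamma(z+\frac34)}{\Gamma(z+\frac14)}.$$
On $\mathcal C_n$, the modulus of the sine is bounded below independently of $n$. The quotient of Gamma functions does not vanish there, and by Stirling's formula its modulus is at least $c\sqrt n$.

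For $j>n$, the number $v=z^2/(j-\frac34)^2$ satisfies $|v|\le1$ and $|\arg v|\le\pi/3$. Hence $|1-v|\le1$. Dropping the factors with $j>n_0$ can therefore only increase the modulus, and the finite product has modulus at least $c\sqrt n$.

Now let $t$ be real with $|t-(j-\frac34)|\le\frac1{100}$. Then
$$\Big|\partial_t\log\big|1-z^2/t^2\big|\Big|\le\frac{2|z|^2}{t\,|t-z|\,|t+z|}\le\frac{Cn^2}{j\,(1+|j-n|)\,(j+n)}.$$
For $j\le2n$ the right side is at most $C\big(\frac1j+\frac1{1+|j-n|}\big)$, and for $j>2n$ it is at most $Cn^2/j^3$. Its sum over $j$ is thus at most $C_1\log(2n)$, with $C_1$ absolute.

Moving each $t_j$ by at most $\theta_0$ therefore leaves the product at least $c\sqrt n\,(2n)^{-C_1\theta_0}$. The choice $\theta_0=\min\big(\frac1{100},\frac1{2C_1}\big)$ completes the proof. ∎
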